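# Minimax Rates for the Space-Filling Curve Wasserstein Distance on the Whole Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sorting two samples along a space-filling curve gives a fast transport metric on hyperbolic space, the SFW distance of Li, Meng, Xu, and Zhu. Its known convergence rate, $n^{-1/(2\max\{p,\kappa d'\})}$, requires bounded supports and depends on the curve and the model through $\kappa d'\ge d$. We replace $\kappa d'$ by the covering dimension of the support, which is at most $d$, and remove the boundedness assumption. For every profile of radial tails and every sample size, we determine the minimax risk up to constant factors. For tails $e^{-ar}$, its exponent is $1/(2\max\{d,\,p+p(d-1)/a\})$. A variant that sorts by radius first replaces the second entry by $\max\{p,\,p/2+p(d-1)/a\}$, and no ordering of the space does better. We also find the exact rate for curves fitted to the sample's bounding box. For isotropic wrapped normal data, that rate is slower than every power of $n$.**

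***Index Terms*—Hilbert curve, hyperbolic space, minimax rate, optimal transport, unbounded support.**

## I. Introduction

Hierarchical data are often represented in hyperbolic space, because the volume of a ball there grows exponentially with its radius, as in a tree [2]. Comparing distributions of such data by optimal transport is costly for large samples.

One remedy is to sort both samples along a space-filling curve and match points of equal rank. Bernton et al. [3] used this idea in Euclidean space, and Li et al. [4] developed it into the Hilbert curve projection distance. Li, Meng, Xu, and Zhu [1] introduced the hyperbolic version, the space-filling curve projection Wasserstein (SFW) distance. For boundedly supported measures, they bounded the bias of the sorted estimator by [1, Th. 3]

$$O\big(n^{-1/(2\max\{p,\kappa d'\})}\big).\tag{1}$$

Here $d'=d$ in the Poincaré ball and $d'=d+1$ in the Lorentz model. The coefficient $\kappa$ is $1$ for the Hilbert curve and $\log_23$ for the Morton curve.

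This result leaves three questions. It has no matching lower bound. It excludes unbounded laws, including the wrapped normal distribution [5] used in the experiments of [1]. It also sorts along curves fitted to the unknown population supports. The last difficulty is raised explicitly in [4], and the recent rate for recursive rank matching [6] likewise assumes a bounded support and a population partition.

This paper addresses all three. Table I summarizes the main rates.

**TABLE I.** The value of $\alpha$ in the rate $n^{-1/(2\alpha)}$. Logarithms at critical parameters are given in the theorems.

| Distributions | Bound (1) | This paper |
|---|---|---|
| Bounded support | $\max\{p,\kappa d'\}$ | $\max\{p,d\}$, minimax |
| Bounded support of dimension $s$ | $\max\{p,\kappa d'\}$ | $\max\{p,s\}$ |
| Tails $e^{-ar}$ | none | $\max\{d,\,p+p(d-1)/a\}$, minimax |
| Tails $e^{-ar}$, radial variant | none | $\max\{d,\,p,\,p/2+p(d-1)/a\}$, best over all orderings |

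## II. Background

Throughout, $d\ge2$, $n\ge2$, and $p\ge1$ is real. We write $|\cdot|$ for the Euclidean norm and put $\beta=\min\{1,p/d\}$. The symbols $\lesssim$ and $\asymp$ hide positive constants independent of $n$.

### A. Wasserstein Distance

Let $\mathcal P_p(\mathbb H^d)$ be the set of probability measures with a finite $p$th moment for the geodesic distance $d_{\mathbb H}$. The distance $W_p(\mu,\nu)$ is the infimum of $(\mathbb E\,d_{\mathbb H}(X,Y)^p)^{1/p}$ over all couplings of $X\sim\mu$ and $Y\sim\nu$.

Empirical rates for $W_p$ are known under moment conditions in $\mathbb R^d$ [7], in terms of intrinsic dimension [8], and under exponential moments on negatively curved spaces [9]. These upper bounds do not apply to SFW, which dominates $W_p$ and leaves no choice of coupling.

### B. Hyperbolic Spaces

We use the Poincaré ball unless stated otherwise. Let $o$ be its center and $r(x)=d_{\mathbb H}(o,x)$. Then $|x|=\tanh(r(x)/2)$ and

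$$\sinh\frac{d_{\mathbb H}(x,y)}2=|x-y|\cosh\frac{r(x)}2\cosh\frac{r(y)}2.\tag{2}$$

For integers $j\ge0$, set

$$A_j=\{j\le r<j+1\},\qquad A_j'=\{j+\tfrac12\le r<j+1\},\qquad v_j=e^{(d-1)j}.$$

The shell $A_j$ and its outer half $A_j'$ both have volume $\asymp v_j$. An open geodesic ball $\mathcal B(x,\rho)$ has volume $\lesssim e^{(d-1)\rho}$, and volume $\lesssim\rho^d$ if $\rho\le1$.

### C. Space-Filling Curves

Fix an integer $b\ge2$. The level-$k$ intervals are the sets $[ib^{-kD},(i+1)b^{-kD})$ that partition $[0,1]$, the last one being closed. A *curve* is a Borel surjection $C:[0,1]\to[0,1]^D$, with a chosen Borel right inverse, such that:

1. $C$ maps Lebesgue measure to Lebesgue measure;
2. for a constant $L$, the image of each level-$k$ interval has diameter at most $Lb^{-k}$.

We call $C$ *Hölder* if $|C(s)-C(t)|\le L|s-t|^{1/D}$. The Hilbert, Peano, and Sierpiński curves are Hölder [14], and for them the right inverse is the first-visit time. The Morton curve, which de-interleaves binary digits and induces the Z-order, satisfies 1) and 2).

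Rescaling the coordinates gives a curve $C_B$ onto any axis-parallel box $B$, with right inverse $\iota_B$. A *level-$k$ cell* is the preimage under $\iota_B$ of a level-$k$ interval.

## III. Proposed Method

### A. Quantile Functions Without Bounded Support

*Definition 1:* An *ordering* for $\mu$ is a real-valued Borel injection $\iota$ on a Borel set of full $\mu$-measure. Its *initial segments* are the sets $\{\iota<s\}$ and $\{\iota\le s\}$. The quantile function is

$$Q_\mu(t)=\iota^{-1}\big(\inf\{s:\mu(\iota\le s)>t\}\big).$$

It is defined for almost every $t\in(0,1)$ and maps Lebesgue measure to $\mu$.

A *rule* assigns an ordering $\iota_\mu$ to each measure. We begin with two rules.

- The *fitted rule* uses $\iota_B$, where $B$ is the smallest box containing $\operatorname{supp}\mu$. A side of length zero is given length one, as in [4]. This is the construction of [1]. In the Poincaré ball it also makes sense for unbounded supports.
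- The *fixed rule* uses $\iota_B$ with $B=[-1,1]^d$ for every measure.

The rules agree on measures of full support.

### B. SFW Distance on the Whole Space

*Definition 2:* Given a rule and $\mu,\nu\in\mathcal P_p(\mathbb H^d)$, let

$$\mathrm{SFW}_p(\mu,\nu)=\Big(\int_0^1d_{\mathbb H}(Q_\mu(t),Q_\nu(t))^p\,dt\Big)^{1/p}.$$

Draw independent i.i.d. samples of size $n$ from $\mu$ and $\nu$, and sort them by $\iota_\mu$ and $\iota_\nu$. The estimator of [1] is

$$\widehat{\mathrm{SFW}}_n=\Big(\frac1n\sum_{i=1}^nd_{\mathbb H}(x_{(i)},y_{(i)})^p\Big)^{1/p}.$$

Under the fixed rule, it depends on the data alone. All theorems and corollaries are proved in the Supplementary Material below.

*Theorem 1:* For every rule, $\mathrm{SFW}_p$ is a metric on $\mathcal P_p(\mathbb H^d)$ and dominates $W_p$. Moreover, $\widehat{\mathrm{SFW}}_n\to\mathrm{SFW}_p(\mu,\nu)$ almost surely.

### C. Statistical Property

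Let $\mu_n$ be the empirical measure. Put $Q_{\mu,n}(t)=x_{(\lceil nt\rceil)}$ and

$$e_n(\mu)^p=\mathbb E\int_0^1d_{\mathbb H}(Q_\mu(t),Q_{\mu,n}(t))^p\,dt.$$

The triangle inequality gives

$$\big(\mathbb E|\widehat{\mathrm{SFW}}_n-\mathrm{SFW}_p(\mu,\nu)|^p\big)^{1/p}\le e_n(\mu)+e_n(\nu).\tag{3}$$

A bound on $e_n$ therefore controls both the mean absolute error and the bias in (1).

*1) Intrinsic Dimension:* Let $N_j(u)$ be the least number of sets of hyperbolic diameter at most $u$ that cover $A_j\cap\operatorname{supp}\mu$.

*Theorem 2:* Under the fixed or the fitted rule, every $\mu\in\mathcal P_p(\mathbb H^d)$ satisfies

$$e_n(\mu)^p\lesssim\sum_{j\ge0}\int_0^{2j+2}u^{p-1}\min\Big\{\mu(A_j),\frac{N_j(u)}{\sqrt n}\Big\}\,du.\tag{4}$$

The constant depends only on $d$, $p$, the curve, and the aspect ratio of the box. For bounded supports, (4) also holds under the fitted rule in the Lorentz model, with a constant that depends on the support.

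In particular, suppose that the support is bounded and is covered by $O(u^{-s})$ sets of diameter $u$ for $u\le1$. Then, in either model,

$$e_n(\mu)\lesssim n^{-1/(2\max\{p,s\})},\tag{5}$$

with an extra factor $(\log n)^{1/p}$ if $p=s$. That factor is absent when $p=s=d$ for a Hölder curve in the Poincaré ball.

*2) Minimax Risk:* A *profile* is a sequence $m=(m_j)_{j\ge0}$ in $[0,1]$ with $m_0=1$ and $\sum_jm_j(j+1)^p<\infty$. Define

$$\mathcal P(m)=\{\mu:\mu(A_j)\le m_j\text{ for all }j\},$$

$$\mathcal R_n(m)=\inf_{\widetilde S}\ \sup_{\mu,\nu\in\mathcal P(m)}\mathbb E|\widetilde S-\mathrm{SFW}_p(\mu,\nu)|,$$

where $\widetilde S$ ranges over all estimators based on the two samples. Every measure in $\mathcal P_p(\mathbb H^d)$ lies in some $\mathcal P(m)$.

Indices with $m_j=0$ are omitted from all sums and maxima. For the other indices and $h>0$, put $z=hv_j/m_j$ and

$$\psi_j(h)=\begin{cases}m_jz^\beta,&z\le1,\\ m_j\min\{1+\log z,\ j+1\}^p,&z>1,\end{cases}\qquad\Psi_n(m)=\sum_j\psi_j(n^{-1/2}).$$

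Here $h$ plays the role of the sampling error in the ranks, and $z$ compares it with the mass per unit volume in the shell.

From now on, assume that **$p\ne d$ or the curve is Hölder**. Without this assumption, the lower bounds are unchanged and the upper bounds on $e_n$ gain a factor of at most $(\log n)^{1/p}$.

*Theorem 3 (Main Result):* Let $m$ be any profile.

(a) Under the fixed or the fitted rule, $e_n(\mu)\lesssim\Psi_n(m)^{1/p}$ for all $\mu\in\mathcal P(m)$. The constant has the same dependence as in (4).

(b) For the Hilbert and Morton curves, under either rule, $\mathcal R_n(m)\gtrsim\Psi_n(m)^{1/p}$. The constant depends only on $d$, $p$, and an upper bound for $\sum_jm_j$. The bound holds even when the boxes are known cubes.

Thus, for these curves and the fixed rule, sorting is minimax optimal and

$$\mathcal R_n(m)\asymp\Psi_n(m)^{1/p}.$$

*Corollary 1:* Use the Hilbert or Morton curve with the fixed rule.

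(a) The bounded-support rate $\mathcal R_n(m)=O(n^{-1/(2\max\{p,d\})})$ holds if and only if $\sum_jm_j^{1-\beta}v_j^\beta<\infty$.

(b) If $m_j=\min\{1,Ke^{-aj}\}$ with $a>0$ and $K\ge1$, then

$$\mathcal R_n(m)\asymp n^{-1/(2\max\{d,\ p+p(d-1)/a\})},$$

multiplied by $(\log n)^{1/p}$ when the two entries of the maximum coincide.

(c) If $m_j=(j+1)^{-q-1}$ with $q>p$, then $\mathcal R_n(m)\asymp(\log n)^{1-q/p}$.

*3) Comparison With Existing Results:* One may always take $s=d$ in (5). Hence Theorem 2 implies (1), and its exponent is strictly better whenever $\kappa d'>\max\{p,s\}$. For the Morton curve in the Poincaré ball with $p=2$ and $d=10$, the exponent rises from about $1/31.7$ to the optimal $1/20$.

The proofs borrow several classical ideas. Platzman and Bartholdi [10] bounded space-filling tours by counting long steps at each scale. Decompositions into shells and cells are standard for empirical $W_p$ [7], [8]. The control of quantile couplings by distribution functions is treated in [11], and the minimax bounds use Le Cam's two-point method [15].

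### D. Numerical Implementation

In practice, one sorts by level-$k$ cells and breaks ties arbitrarily. The $i$th point $x$ of this list lies in the same cell as the $i$th point $x'$ of the exact list. Under the fixed rule, (2) gives, for $0<\gamma\le p$,

$$d_{\mathbb H}(x,x')^p\lesssim\sinh^\gamma\big(d_{\mathbb H}(x,x')/2\big)\lesssim b^{-k\gamma}\big(e^{\gamma r(x)}+e^{\gamma r(x')}\big).$$

Suppose that $e^{\gamma r}$ is integrable under $\mu$ and $\nu$. Averaging over $i$ shows that the estimator changes by $O(b^{-k\gamma/p})$ in $L^p$. The choice $k=\lceil(p/\gamma)\log_bn\rceil$ makes this $O(1/n)$ and preserves the rates. The Hilbert or Morton sort then takes $O(nd\log n)$ operations, as in [1].

## IV. Variants of the Hyperbolic SFW Distance

### A. Sorting by Radius First

A curve through the Poincaré ball places remote points in the middle of the ranking, where ranks fluctuate most. The *radial rule* places them at the end. For every measure, it uses the ordering

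$$\iota^*(x)=2\lfloor r(x)\rfloor+\iota_{[-1,1]^d}(x).$$

Theorem 1 applies to this rule, and so does Section III-D with cells intersected with shells. Other orderings of hyperbolic space have been designed for traveling salesman and proximity problems [12], [13]. The lower bounds below cover every ordering.

*Theorem 4:* Suppose that $\sum_{i\ge j}m_i\le\Lambda m_j$ for all $j$. Put $\psi_j^*=\psi_j(\sqrt{m_j/n})$ and $\Psi_n^*=\sum_j\psi_j^*$. The following hold with constants depending only on $d$, $p$, $\Lambda$, and, in (a), the curve.

(a) Under the radial rule, $e_n(\mu)^p\lesssim\Psi_n^*$ for all $\mu\in\mathcal P(m)$.

(b) For each $n$, some $\mu\in\mathcal P(m)$ satisfies $e_n(\mu)^p\gtrsim\Psi_n^*$ under every ordering, including orderings chosen with knowledge of $\mu$ and $n$.

(c) For every rule that uses a single ordering of $\mathbb H^d$, we have $\mathcal R_n(m)^p\gtrsim\max_j\psi_j^*$.

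*Corollary 2:* If $m_j=\min\{1,Ke^{-aj}\}$, the radial rule satisfies

$$\sup_{\mu\in\mathcal P(m)}e_n(\mu)\asymp n^{-1/(2\max\{d,\ p,\ p/2+p(d-1)/a\})},$$

multiplied by $(\log n)^{1/p}$ when the last entry equals $\max\{d,p\}$. Outside that critical case, no single ordering combined with any estimator has a smaller order of worst-case risk.

For example, when $p=d=2$ and $a=3$, the radial rule improves the minimax rate from $n^{-3/16}$ to $n^{-1/4}$.

### B. Fitting the Box to the Sample

Applying the fitted rule to $\mu_n$ itself means sorting inside the bounding box $\widehat B$ of the sample. This is the quantity whose analysis was set aside in [4]. Let $B$ be the box of $\mu$, and let $\Delta_n$ be the largest distance between corresponding faces of $B$ and $\widehat B$.

*Theorem 5:* Use the Hilbert or Morton curve with the fitted rule, and let $p<d$ and $n>4d$. Suppose that $\mu$ has a Lebesgue density $f$ of bounded variation on $\mathbb R^d$, and that $\int e^{ar}d\mu<\infty$ for all $a$. Then

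$$\mathbb E\,\mathrm{SFW}_p(\mu_n,\mu)\lesssim(n^{-1/2}+\mathbb E\Delta_n)^{1/d}.$$

Suppose also that $f(x)=\varphi(|x|^2)$ near $o$, with $\varphi$ positive, analytic, and nonconstant. Then there are $c,K>0$, independent of $n$, such that

$$\mathbb E\,\mathrm{SFW}_p(\mu_n,\mu)\ge c\,\mathbb E\big[\Delta_n^{1/d}\big]-Kn^{-1/(2d)}.$$

## V. Applications to Hyperbolic Data Models

We use the Hilbert or Morton curve in this section.

### A. Embeddings of a Given Radius

Consider all measures on $\{r<R\}$, where $R$ is a positive integer and $n\ge e^{2(d-1)R}$. Under the fixed rule, the minimax risk has order

$$\big(e^{(d-1)R}/\sqrt n\big)^{1/\max\{p,d\}},$$

uniformly in $R$. The upper bound is Theorem 3(a) with $m_j=1$ for $j<R$. The lower bound is Theorem 3(b) with $m_0=m_{R-1}=1$. In both profiles, the remaining entries are zero.

Sample boxes can be much slower. Let $\mu$ be normalized volume on a ball about $o$. Let $\pi(t)$ be the mass within Euclidean distance $t$ of a given face of its box. By symmetry,

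$$(1-\pi(t))^n\le\mathbb P(\Delta_n>t)\le2d\,(1-\pi(t))^n.\tag{6}$$

Here $\pi(t)\asymp t^{(d+1)/2}$. For $d\ge4$ and $p<d$, Theorem 5 therefore gives

$$\mathbb E\,\mathrm{SFW}_p(\mu_n,\mu)\asymp n^{-2/(d(d+1))}.$$

### B. Wrapped Normal Distributions

Every wrapped normal law has a Gaussian radial tail, so it fits an exponential profile for every $a$. The fixed rule gives $e_n\lesssim n^{-1/(2d)}$ when $p<d$. The radial rule gives $e_n\lesssim n^{-1/(2\max\{p,d\})}$ for all $p$.

Now take center $o$ and covariance $\sigma^2I$. The Lebesgue density is proportional to

$$e^{-r^2/(2\sigma^2)}(r/\sinh r)^{d-1}(1-|x|^2)^{-d},$$

which satisfies the assumptions of Theorem 5. We have $1-|x|\sim2e^{-r}$, and the directions with first coordinate above $1-t/2$ have probability $\asymp t^{(d-1)/2}$. Hence $\log\pi(t)\sim-\log^2(1/t)/(2\sigma^2)$ as $t\to0$. For $p<d$, (6) and Theorem 5 yield

$$\mathbb E\,\mathrm{SFW}_p(\mu_n,\mu)=\exp\big(-(\sigma/d+o(1))\sqrt{2\log n}\big).$$

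Replacing the sample box by $[-1,1]^d$ leaves the population quantile function unchanged and improves this subpolynomial rate to $n^{-1/(2d)}$.

### C. Tree-Supported Data

Suppose that the support in $A_j$ consists of $O(e^{\delta j})$ geodesic segments of length at most one, where $\delta>0$. Then $N_j(u)\lesssim e^{\delta j}/\min\{u,1\}$. If $p>1$ and $\mu(A_j)\lesssim e^{-aj}$, the $j$th term of (4) is $\lesssim(j+1)^p\min\{e^{-aj},e^{\delta j}/\sqrt n\}$. Consequently,

$$e_n(\mu)\lesssim n^{-a/(2p(a+\delta))}\log n.$$

This exponent does not depend on the embedding dimension.

## VI. Conclusion

The statistical error of the SFW distance is governed by the local dimension of the data and by the balance between tail decay and volume growth. We determined the minimax risk for every radial profile, found an optimal ordering for geometrically decaying profiles, and quantified the cost of estimating the box.

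Some questions remain. A logarithmic gap persists at $p=d$ for the Morton curve and for the Lorentz model. Theorem 5 treats only the one-sample distance with $p<d$. We have also not optimized the dependence of the constants on $d$.

## Supplementary Material

### A. Proof of Theorem 1

Since $Q_\mu$ has law $\mu$, the map $\mu\mapsto Q_\mu$ is an injection into the metric space $L^p((0,1);\mathbb H^d)$. The pair $(Q_\mu,Q_\nu)$ is a coupling. These two facts give the first assertion.

For consistency, realize the sample as $x_i=Q_\mu(U_i)$ with $U_i$ i.i.d. uniform. Then $Q_{\mu,n}=Q_\mu\circ V_n$, where $V_n(t)=U_{(\lceil nt\rceil)}$. Choose a step function $G$ within $\varepsilon$ of $Q_\mu$ in $L^p$. By the strong law, almost surely,

$$\int_0^1 d_{\mathbb H}(Q_\mu\circ V_n,G\circ V_n)^p=\frac1n\sum_id_{\mathbb H}(Q_\mu(U_i),G(U_i))^p$$

has a limit at most $\varepsilon^p$. The Glivenko–Cantelli theorem and bounded convergence give $G\circ V_n\to G$ in $L^p$. Thus the upper limit of the $L^p$ distance between $Q_{\mu,n}$ and $Q_\mu$ is at most $2\varepsilon$. Let $\varepsilon\to0$ along a sequence, repeat for $\nu$, and apply the triangle inequality. ∎

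### B. Proof of Theorem 2

Put $h=n^{-1/2}$. Let $\tau$ be uniform on $(0,1)$ and independent of the sample, and set $X=Q_\mu(\tau)$ and $Y=Q_{\mu,n}(\tau)$. Both have law $\mu$, and $e_n(\mu)^p=\mathbb E\,d_{\mathbb H}(X,Y)^p$.

*1) Separation:* Let $S$ be an initial segment. Up to null events, $X\in S$ means $\tau<\mu(S)$, and $Y\in S$ means $\tau<\mu_n(S)$. Hence

$$\mathbb P(S\text{ contains exactly one of }X,Y)=\mathbb E|\mu_n(S)-\mu(S)|\le\sqrt{\frac{\mu(S)(1-\mu(S))}n}.\tag{7}$$

A cell is a difference of two initial segments. It therefore contains exactly one of $X,Y$ with probability at most $h$.

*2) Counting Cells:* Let $H$ be the longest side of $B$. Given $\eta>0$, let $k\ge0$ be the least integer with $LHb^{-k}\le\eta$, and call the level-$k$ cells *$\eta$-cells*. Their Euclidean diameter is at most $\eta$.

For fixed $K$, a set of Euclidean diameter at most $K\eta$ meets $O(1)$ of these cells. This is clear if $k=0$. Otherwise $\eta<LHb^{1-k}$. The map $C_B$ sends the intervals of all cells meeting the set into one ball of radius $(K+1)\eta$. By measure preservation, their total length is $\lesssim\eta^D/\operatorname{Leb}(B)\lesssim b^{-kD}$. Each has length $b^{-kD}$, which proves the claim.

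*3) Summing Over Shells:* Let $\mathcal E_j=\{X\in A_j,\ r(Y)\le r(X)\}$. Given $u>0$, put $\eta=e^{-j-1}\sinh(u/2)$.

On $\mathcal E_j$, (2) shows that $d_{\mathbb H}(X,Y)>u$ implies $|X-Y|>\eta$. In that case $Y$ lies outside the $\eta$-cell of $X$.

Also by (2), a subset of $A_j$ of hyperbolic diameter at most $u$ has Euclidean diameter at most $4e\eta$. So $O(N_j(u))$ of the $\eta$-cells meet $A_j\cap\operatorname{supp}\mu$. It follows that

$$\mathbb P(\mathcal E_j,\ d_{\mathbb H}(X,Y)>u)\lesssim\min\{\mu(A_j),hN_j(u)\}.\tag{8}$$

The probability is zero for $u\ge2j+2$. The same estimates hold with $X$ and $Y$ exchanged. Integrating against $pu^{p-1}du$ and summing over $j$ proves (4).

In the Lorentz model, a compact support satisfies $K^{-1}|x-y|\le d_{\mathbb H}(x,y)\le K|x-y|$ for some $K$. The same argument applies with $\eta=u/K$ and $D=d+1$.

For a bounded support, (4) has finitely many terms and gives

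$$e_n(\mu)^p\lesssim h+\int_0^1u^{p-1}\min\{1,hu^{-s}\}\,du.$$

This is $O(h^{p/\max\{p,s\}})$ if $p\ne s$, and $O(h\log n)$ if $p=s$. The last assertion of the theorem follows from Theorem 3(a), proved next, with a finitely supported profile. ∎

### C. Proof of Theorem 3

Write $h=n^{-1/2}$ and $z_j=hv_j/m_j$. When $z_j>1$, put $\ell_j=\min\{1+\log z_j,\ j+1\}$.

*1) Upper Bound:* The shell $A_j$ is a Euclidean annulus of width $O(e^{-j})$. For $u\le2j+2$, the number $\eta=e^{-j-1}\sinh(u/2)$ is at most $1/2$. Hence $A_j$ is covered by $O((e^{-j}+\eta)\eta^{-d})$ subsets of Euclidean diameter at most $\eta$. By (2), these have hyperbolic diameter at most $u$. Since $d\ge2$, we obtain

$$N_j(u)\lesssim v_j\zeta(u),\qquad\zeta(u)=\begin{cases}u^{-d},&u\le1,\\e^{-u/2},&1<u\le2j+2.\end{cases}$$

By (8),

$$\mathbb E[d_{\mathbb H}(X,Y)^p;\mathcal E_j]\lesssim m_j\int_0^{2j+2}u^{p-1}\min\{1,z_j\zeta(u)\}\,du.$$

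If $z_j>1$, the integral is $O((j+1)^p)$. Splitting it at $u=2+2\log z_j$ shows that it is also $O((1+\log z_j)^p)$.

If $z_j\le1$, the range $u>1$ contributes $O(z_j)$. The range $u\le1$ contributes $O(z_j^\beta)$ when $p\ne d$. When $p=d$, it contributes $O(z_j\log(e/z_j))$, which is $O(z_j\log n)$ because $z_j\ge h$.

It remains to remove this logarithm for a Hölder curve. We must show that

$$\mathbb E[\min\{d_{\mathbb H}(X,Y),1\}^d;\mathcal E_j]\lesssim hv_j.\tag{9}$$

Take $\eta=e^{-j-1}\sinh(1/2)$, so that $O(v_j)$ of the $\eta$-cells meet $A_j$. The event that $Y$ lies outside the cell of $X$ contributes $O(hv_j)$. If both points lie in the cell with interval $I$, then on $\mathcal E_j$,

$$d_{\mathbb H}(X,Y)^d\le(2e^{j+1}LH)^d\,|\iota_B(X)-\iota_B(Y)|.$$

Integrating (7) over the segments $\{\iota_B\le s\}$, $s\in I$, gives

$$\mathbb E\big[|\iota_B(X)-\iota_B(Y)|;\ \iota_B(X),\iota_B(Y)\in I\big]\le h|I|.$$

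Since $(LH)^d|I|\le\eta^d$, each cell contributes $O(h)$. This proves (9). Summing over $j$ and exchanging $X$ and $Y$ proves (a).

*2) A Measure With Light Balls:* Choose $x_-$ and $x_+$ with $r(x_\pm)\le1/4$, in the interiors of the first and last orthants visited by the curve. Let $\lambda_j$ be normalized hyperbolic volume on $A_j'$. Consider

$$\mu=\frac{1-\sum_jq_j}2(\delta_{x_-}+\delta_{x_+})+\sum_jq_j\lambda_j,\qquad0\le q_j\le\gamma m_j,$$

where $\gamma\le1/(2\sum_jm_j)$ is a small constant. Then $\mu\in\mathcal P(m)$, and each atom has mass at least $1/4$.

We choose the masses $q_j$ and radii $\rho_j\ge0$ so that

$$\mu(\mathcal B(x,\rho_j))\le\frac h{16}\quad(x\in A_j',\ q_j>0),\qquad\sum_jq_j\rho_j^p\gtrsim\Psi_n(m).\tag{10}$$

Note that a ball of radius at most $1/4$ centered in $A_j'$ misses the atoms and every other $A_i'$.

*Case 1: the indices with $z_j\le1$ carry at least half of $\Psi_n$.* Set $q_j=0$ at all other indices. For $z_j\le1$, take

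$$(q_j,\rho_j)=\begin{cases}(\gamma m_j,\ z_j^{1/d}/4),&p<d,\\(\gamma m_jz_j,\ 1/4),&p\ge d.\end{cases}$$

The ball has mass $\lesssim q_j\rho_j^d/v_j\le\gamma h$, and $q_j\rho_j^p=\gamma4^{-p}\psi_j(h)$. So (10) holds for small $\gamma$.

*Case 2: the set $\mathcal L=\{j:z_j>1\}$ carries at least half of $\Psi_n$.* Set $q_j=\gamma m_j$ on $\mathcal L$ and $q_j=0$ elsewhere. The density of $q_i\lambda_i$ with respect to volume is $\lesssim\gamma h/z_i$. Large balls can now reach denser shells, and we first show that the affected indices can be discarded.

Fix $0<\varepsilon\le1/(20d)$. Say that $j\in\mathcal L$ is *shadowed* by $i\in\mathcal L$ if

$$\varepsilon\ell_j>1/4,\qquad|i-j|\le5\varepsilon\ell_j,\qquad z_i\le\sqrt{z_j}.$$

Since $z_j\ge e^{\ell_j-1}$, these conditions imply

$$m_j/m_i=e^{(d-1)(j-i)}z_i/z_j\le2e^{-\ell_j/4}.$$

Using $\ell_j>1/(4\varepsilon)$ and $\ell_j\ge|i-j|$, we get

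$$m_j\ell_j^p\le K_pm_ie^{-\ell_j/8}\le K_pm_ie^{-1/(64\varepsilon)}e^{-|i-j|/16}.$$

Choose $\varepsilon$, depending only on $d$ and $p$, so that the right side sums over $j$ to at most $m_i/2$. The shadowed indices then contribute at most

$$\tfrac12\sum_{i\in\mathcal L}m_i\le\tfrac12\sum_{i\in\mathcal L}m_i\ell_i^p.$$

Put $\rho_j=0$ for shadowed $j$, and $\rho_j=\varepsilon\ell_j$ for the other $j\in\mathcal L$. The second part of (10) follows.

If $\rho_j\le1/4$, the ball has mass $\lesssim\gamma h/z_j\le\gamma h$. If $\rho_j>1/4$, the ball misses the atoms because $\rho_j\le(j+1)/4$. It meets only shells with $|i-j|\le\rho_j+1\le5\varepsilon\ell_j$. As $j$ is not shadowed, each such $i\in\mathcal L$ has $z_i>\sqrt{z_j}$. The mass of the ball is therefore

$$\lesssim\gamma h\,e^{-\ell_j/2}e^{(d-1)\varepsilon\ell_j}\le\gamma h.$$

So (10) again holds for small $\gamma$.

*3) Two Hypotheses:* For $0<\eta<h/8$, let $\mu^\eta=\mu-\eta\delta_{x_-}+\eta\delta_{x_+}$. This measure lies in $\mathcal P(m)$ and has the same support as $\mu$. Under either rule, their common box is a cube centered at $o$, so the curve visits the orthants one at a time.

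Suppose that $x=Q_\mu(t)$ lies in $A_j'$ and in the interior of an orthant other than the first and the last. These orthants carry at least half of each $\lambda_j$. Since $x$ is ranked strictly between $x_-$ and $x_+$, we have $Q_{\mu^\eta}(t)=Q_\mu(t+\eta)$.

By (10), the values of $\eta$ with $Q_\mu(t+\eta)\in\mathcal B(x,\rho_j)$ have Lebesgue measure at most $h/16$. Hence

$$\frac8h\int_0^{h/8}\mathrm{SFW}_p(\mu,\mu^\eta)^p\,d\eta\ge\frac14\sum_jq_j\rho_j^p\gtrsim\Psi_n(m).$$

Fix an $\eta$ for which the integrand is at least its average. The $\chi^2$-divergence of $\mu^\eta$ from $\mu$ is at most $8\eta^2\le1/(8n)$. The laws of the data under $(\mu,\mu)$ and $(\mu,\mu^\eta)$ thus have total variation distance at most $\frac12\sqrt{e^{1/8}-1}<\frac12$.

Integrate the inequality

$$|\widetilde S|+|\widetilde S-\mathrm{SFW}_p(\mu,\mu^\eta)|\ge\mathrm{SFW}_p(\mu,\mu^\eta)$$

against the minimum of these two laws. Every estimator then has risk at least $\mathrm{SFW}_p(\mu,\mu^\eta)/4$ under one of them. This proves (b). ∎

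### D. Proof of Theorem 4

In this proof, $z_j=v_j/\sqrt{nm_j}$, and $\ell_j$ is defined from $z_j$ as before.

*1) Upper Bound:* Under $\iota^*$, the intersection of a cell with $A_j$ is a difference of two initial segments that contain $\{r<j\}$. For any such segment, the right side of (7) is at most $\sqrt{\Lambda m_j/n}$.

Repeat the proofs of (8) and (9) with the cells intersected with $A_j$, using the segments $\{\iota^*\le2j+s\}$ for (9). Both estimates hold with $\sqrt{m_j/n}$ in place of $h$. The integration in Section C then gives (a).

*2) Separated Atoms:* Define

$$\rho_j=\begin{cases}z_j^{1/d}/4,&z_j\le1,\ p<d,\\1/4,&z_j\le1,\ p\ge d,\\\ell_j/(4d),&z_j>1.\end{cases}$$

Since $\rho_j\le j+1/2$, three points at radius $j+1/2$ and mutual angles $2\pi/3$ are $\rho_j$-separated. Extend them to a maximal $\rho_j$-separated set $G_j\subset A_j'$, of cardinality $n_j\ge3$.

The balls of radius $\rho_j$ about $G_j$ cover $A_j'$. Comparing volumes gives $n_j\gtrsim v_j/z_j$ in the first and third cases, and $n_j\gtrsim v_j$ in the second. With $q_j=m_j/(4\Lambda)$, all three cases give

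$$\rho_j^p\min\{q_j,\ n_j\sqrt{q_j/n}\}\gtrsim\psi_j^*.\tag{11}$$

For a finite index set $\mathcal J$, let $\mu_{\mathcal J}$ spread mass $q_j$ evenly over $G_j$ for each $j\in\mathcal J$, and put the remaining mass at $o$. Then $\mu_{\mathcal J}\in\mathcal P(m)$. We use either a singleton $\mathcal J$ or the finite set $\{j:z_j\le1\}$. In both cases, each point of $G_j$ is at distance at least $\rho_j$ from the rest of the support.

*3) Fluctuation of Ranks:* If $nF$ is binomial with parameters $n$ and $0<u\le5/8$, then for an absolute constant $c>0$,

$$\mathbb P\big(u-F\ge c\min\{u,\sqrt{u/n}\}\big)\ge c.\tag{12}$$

For $nu\le1$, this follows from $\mathbb P(F=0)\ge e^{-2}$. Otherwise $Z=n(u-F)$ is centered, with variance $\sigma^2\ge3nu/8>3/8$ and $\mathbb EZ^4\le3\sigma^4+\sigma^2\le6\sigma^4$. Hölder's inequality gives $\mathbb EZ_+=\mathbb E|Z|/2\ge\sigma/5$. The Paley–Zygmund inequality for $Z_+$ then gives (12).

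Take $\mu=\mu_{\mathcal J}$ with any ordering. An atom $x\in G_j$ occupies a rank interval $(u_-,u_+)$ of length $q_j/n_j\le1/4$. At least half of the atoms in $G_j$ satisfy $\min\{u_+,1-u_-\}\ge q_j/4$.

Consider such an atom. Reversing the ordering if necessary, assume that $u_+\le1-u_-$, so $u_+\le5/8$. Let $S$ be the initial segment ending at $x$. When $\max\{u_-,\mu_n(S)\}<\tau<u_+$, we have $X=x$ and $Y\ne x$. By (12),

$$\mathbb P(X=x,\ Y\ne x)\gtrsim\min\{q_j/n_j,\ \sqrt{q_j/n}\}.$$

Summing over atoms and using (11), we obtain

$$e_n(\mu_{\mathcal J})^p\gtrsim\sum_{j\in\mathcal J}\psi_j^*.\tag{13}$$

*4) Proof of (b):* If the indices with $z_j\le1$ carry half of $\Psi_n^*$, apply (13) to them. Otherwise let $J$ be the least index with $z_J>1$. The hypothesis on $m$ gives $m_j/m_J\le\Lambda(1-1/\Lambda)^{j-J}$ for $j>J$. Whenever $z_j>1$, we also have

$$\ell_j\le\ell_J+d(j-J)+\log_+(m_J/m_j).$$

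Since $y\log_+^p(1/y)\lesssim\sqrt y$, summation gives $\sum_{z_j>1}m_j\ell_j^p\lesssim m_J\ell_J^p$. Now apply (13) with $\mathcal J=\{J\}$.

*5) Proof of (c):* Fix $j$ and let $\mu=\mu_{\{j\}}$. Put $\eta=\frac1{10}\min\{q_j,\sqrt{q_j/n}\}$. Remove total mass $\eta$ evenly from the first $\lfloor n_j/3\rfloor$ atoms of $G_j$, and add it evenly to the last $\lfloor n_j/3\rfloor$. The resulting measure $\mu'$ lies in $\mathcal P(m)$.

Each of the two blocks has $\mu$-mass at least $q_j/5$. The $\chi^2$-divergence is therefore at most $10\eta^2/q_j\le1/(10n)$. The rank interval of every remaining atom of $G_j$ moves by $\eta$, so (11) gives

$$\mathrm{SFW}_p(\mu,\mu')^p\ge\rho_j^p\,\frac{n_j}3\min\{q_j/n_j,\eta\}\gtrsim\psi_j^*.$$

The two-point argument of Section C completes the proof. ∎

### E. Proofs of Corollaries 1 and 2

Put $h=n^{-1/2}$. We always have $\psi_j(h)\lesssim h^\beta m_j^{1-\beta}v_j^\beta$, and for each $j$ the two sides are equal when $n$ is large. Together with Fatou's lemma, this proves Corollary 1(a).

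For exponential profiles, $z_j\asymp he^{\omega j}$. Here $\omega=a+d-1$ in $\Psi_n$, and $\omega=a/2+d-1$ in $\Psi_n^*$. Let $J=\omega^{-1}\log(1/h)$. The terms with $j\le J$ have order $h^\beta e^{(\omega\beta-a)j}$. The terms with $j>J$ lie between constant multiples of $e^{-aj}$ and $e^{-aj}(1+j-J)^p$, so their sum has order $h^{a/\omega}$.

If $\beta\ne a/\omega$, both the total and the largest term have order $h^{\min\{\beta,a/\omega\}}$. If $\beta=a/\omega$, the total has order $h^\beta\log n$. Taking $p$th roots proves Corollaries 1(b) and 2.

For the polynomial profile, each term with $j\le(\log n)/(4d)$ is $O(n^{-\beta/4})$. Every later term is at most $(j+1)^{p-q-1}$. For $j\ge\log n$, the term has exactly this order, because $\log z_j\ge j/2$. Hence $\Psi_n\asymp(\log n)^{p-q}$, which proves Corollary 1(c). ∎

### F. Proof of Theorem 5

Write $\Delta=\Delta_n$, and let $T:B\to\widehat B$ be the coordinatewise increasing affine bijection. Then $|Tx-x|\le\sqrt d\,\Delta$ on $B$. The initial segments of $\widehat B$ are the sets $TS$, where $S$ is an initial segment of $B$.

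Put $X=Q_\mu(\tau)$, $Y=Q_{\mu_n}(\tau)$, and $Y'=T^{-1}Y$. Both $X$ and $Y$ have law $\mu$.

*1) Sampling Error:* Let $\xi=\sup_S|\mu_n(TS)-\mu(TS)|$. Condition on the indices and values of the at most $2d$ sample points on the faces of $\widehat B$. The other points are then i.i.d. with law $\mu(\cdot\mid\widehat B)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [16], the empirical distribution function of $N$ i.i.d. real variables has expected uniform error $O(N^{-1/2})$, with an absolute constant. Apply this to the curve indices of those other points. Since $\mathbb E[1-\mu(\widehat B)]\le2d/(n+1)$, we obtain $\mathbb E\xi\lesssim n^{-1/2}$.

*2) Upper Bound:* A change of variables gives

$$\mu(TS)-\mu(S)=\int_S\big(f(Tx)\det T-f(x)\big)\,dx,\tag{14}$$

where $\det T$ is the determinant of the linear part. This is $O(\Delta)$ uniformly in $S$. For smooth $f$ and small $\Delta$, the bound follows by integrating $\nabla f$ along the maps $(1-s)\mathrm{id}+sT$, whose determinants are at least $1/2$. Mollification extends it to densities of bounded variation. It is trivial when $\Delta$ is bounded away from zero.

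Put $h=n^{-1/2}+\mathbb E\Delta$. As in (7), a cell of $B$ contains exactly one of $X,Y'$ with probability $O(h)$. Summing over the $\eta$-cells gives $\mathbb P(|X-Y'|>\eta)\lesssim h\eta^{-d}$.

Fix $q\in(p,d)$. Integrating this tail bound gives $\|X-Y'\|_{L^q}\lesssim h^{1/d}$. Since $\Delta\le2$, we also have $\|Y-Y'\|_{L^q}\lesssim\|\Delta\|_{L^d}\lesssim h^{1/d}$. By (2),

$$d_{\mathbb H}(X,Y)\le2|X-Y|\,e^{(r(X)+r(Y))/2}.$$

Hölder's inequality and the exponential moments give the upper bound.

*3) Displacement of Ranks:* Write $Tx=x+\Delta w(x)$, where $w(x)=Mx+y_0$ and $M$ is diagonal. The field $w$ belongs to the compact set of such fields with $\max_{x\in B}\|w(x)\|_\infty=1$. Near $o$,

$$\operatorname{div}(fw)=\varphi(|x|^2)\operatorname{tr}M+2\varphi'(|x|^2)\,(x\cdot Mx+y_0\cdot x).$$

This function does not vanish identically near $o$. Otherwise, evaluation at $o$ would give $\operatorname{tr}M=0$. Since $\varphi'$ has isolated zeros, we would then have $M=0$ and $y_0=0$.

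By compactness, there is a finite family of dyadic sub-boxes of $B$ near $o$ with the following property. For each $w$, the function $|\operatorname{div}(fw)|$ is bounded below by a fixed positive constant on one of them, say $E$. We choose these boxes so that $f$ is smooth and bounded above and away from zero on a neighborhood of each.

On $E$, the integrand in (14) equals $\Delta\operatorname{div}(fw)+O(\Delta^2)$. So for $\Delta\le\Delta_0$, with $\Delta_0$ a small constant, it has constant sign on $E$ and modulus at least $c_0\Delta f$.

Let $S_x=\{\iota_B\le\iota_B(x)\}$ and $g(x)=\mu(TS_x)-\mu(S_x)$. Up to a null set, $E$ is an interval of the ordering. For interior points $x,x'$ of $E$, it follows that

$$|g(x)-g(x')|\ge c_0\Delta\,|\mu(S_x)-\mu(S_{x'})|.$$

Since $\mu$ has no atoms, $\mu(S_X)=\tau$ almost surely. Therefore

$$\mu\{x\in E:|g(x)|\le\varepsilon\Delta\}\le2\varepsilon/c_0.\tag{15}$$

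*4) Lower Bound:* The *core* of a dyadic box is its concentric copy of half the size. At every level $k$ finer than that of $E$, the cores inside $E$ have total mass at least a constant $c_1>0$. Take $\varepsilon=c_0c_1/4$. By (15), the points of these cores with $|g|>\varepsilon\Delta$ have mass at least $c_1/2$.

For $\Delta\le\Delta_0$, each level-$k$ cell $E'$ in $E$ has $\mu(TE')\le K2^{-kd}$. Choose the least $k$ with $K2^{-kd}\le\varepsilon\Delta/2$. Then $2^{-k}\asymp\Delta^{1/d}$, and this level is finer than that of $E$ if $\Delta_0$ is small.

Suppose that $2\xi/\varepsilon\le\Delta\le\Delta_0$, that $X$ lies in the core of $E'$, and that $|g(X)|>\varepsilon\Delta$. Write $E'=S''\setminus S'$ with initial segments $S'\subset S''$. If $Y'\in E'$, then

$$\mu_n(TS')\le\tau\le\mu_n(TS''),\qquad\mu(TS')\le\mu(TS_X)\le\mu(TS'').$$

These inequalities give $|g(X)|\le\xi+\mu(TE')\le\varepsilon\Delta$, a contradiction. Hence $Y'\notin E'$ and $|X-Y'|\gtrsim\Delta^{1/d}$.

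Since $|Y-Y'|\le\sqrt d\,\Delta$ and $d\ge2$, a further decrease of $\Delta_0$ gives $d_{\mathbb H}(X,Y)\ge2|X-Y|\gtrsim\Delta^{1/d}$. We have shown that

$$\mathrm{SFW}_p(\mu_n,\mu)\gtrsim\Delta^{1/d}\,\mathbf 1\{2\xi/\varepsilon\le\Delta\le\Delta_0\}.$$

Finally, $\mathbb E[\Delta^{1/d};\Delta<2\xi/\varepsilon]\lesssim(\mathbb E\xi)^{1/d}\lesssim n^{-1/(2d)}$. The probability that $\Delta>\Delta_0$ is exponentially small in $n$, because the $\Delta_0$-neighborhood of each face of $B$ has positive mass. Taking expectations proves the lower bound. ∎
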